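# The Asymptotic Cost of Self-Directed Learning and Its Relation to Nested Directed Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *self-directed* learner chooses the order in which it predicts the labels of a finite pool of points, and pays only for its mistakes. Ben-David and Eiron showed that nesting a directed triangle inside itself gives classes of bounded VC-dimension that force logarithmically many mistakes. We prove a converse: nested directed cycles are the only source of logarithmic cost.

Define the *girth* $\gamma$ of a binary concept class as the length of the shortest directed cycle that it contains nested to every depth. (Complements are allowed, and length two refers to a pair of two-cycles.) For every class, the optimal mistake bound on the worst finite pool and the worst set of $N$ concepts is $(\lambda+o(1))\log_2 N$ for some constant $\lambda$. This constant vanishes exactly when $\gamma$ is infinite, and otherwise $1/\lambda$ is within $1$ of $\log_2\gamma$. Hence a class of finite VC-dimension costs $\Theta(\log n)$ mistakes on its worst $n$-point pools if its girth is finite, and $o(\log n)$ otherwise. Neither randomization nor passing to the dual class moves this boundary. Finally, one algorithm, running in time polynomial in the size of the concept matrix, attains the constant $\lambda$ for every class.

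**Keywords:** self-directed learning, mistake bounds, forbidden submatrices, directed girth, generic learning algorithms

## 1. Introduction

In the mistake-bound model of Littlestone (1988), a learner predicts the labels of points one at a time and is corrected after each prediction. The Halving algorithm learns any set of $N$ concepts with at most $\log N$ mistakes. For a class of finite VC-dimension and a known pool of $n$ points, this gives $O(\log n)$ mistakes. Whether one can do better depends on who orders the pool:

- In the *worst-sequence* model (Ben-David, Kushilevitz, & Mansour, 1997), an adversary fixes the order and announces it.
- In the *self-directed* model (Goldman, Rivest, & Schapire, 1993; Goldman & Sloan, 1994), the learner picks each point after seeing the earlier labels.

For the first model the answer is known. The cost is $n$, $\Theta(\log n)$ or bounded, and the VC-dimension and the Littlestone dimension decide which (Hanneke, Moran, & Shafer, 2023). Moreover, a single pattern is responsible for logarithmic cost, since a class has infinite Littlestone dimension exactly when it contains arbitrarily long chains of thresholds (a theorem of Shelah; see Alon et al., 2019).

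A self-directed learner handles thresholds with one mistake, and it has been much less clear what makes a class hard for it. Ben-David & Eiron (1998) asked which parameters of a task determine its cost, and ruled out the VC-dimension and the teaching dimension. Their example repeatedly substitutes the matrix

$$\begin{pmatrix} * & 1 & 0\\ 0 & * & 1\\ 1 & 0 & *\end{pmatrix}$$

into its own diagonal. After $t$ rounds there are $O(3^t)$ concepts, the VC-dimension is bounded, and $t$ mistakes are unavoidable.

Kuhlmann (1999) showed that the VC-dimension fails to bound the cost even for intersection-closed classes. In the other direction, Diakonikolas et al. (2023) obtained $O(d\log\log n)$ mistakes for halfspaces on random points of the sphere in $\mathbb R^d$. Exact descriptions of the cost are available, as a minimal tree rank (Goldman & Sloan, 1994; Ben-David & Eiron, 1998) and as the value of a labelling game (Devulapalli & Hanneke, 2024). Both optimize over whole strategies. To our knowledge, no earlier result identifies patterns that every class of logarithmic cost must contain.

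We identify these patterns. The matrix above is the adjacency matrix of a directed triangle. One can nest in the same way any longer directed cycle, a pair of two-cycles, or the complement of any of these. We prove that a class of finite VC-dimension has logarithmic cost on its worst pools if and only if it contains one of these digraphs nested to every depth.

The length $\gamma$ of the shortest such cycle, which we call the *girth* of the class, also governs the leading constant. Let $g(N)$ be the optimal mistake bound for the worst finite pool and the worst $N$ concepts of the class. We show that $g(N)/\log N$ always converges, and that for $4\le\gamma<\infty$,

$$\frac{1}{\log\gamma}\;\le\;\lim_{N\to\infty}\frac{g(N)}{\log N}\;\le\;\frac{1}{\log\gamma-1}.$$

Thus a mistake, which guarantees Halving one bit of information, is worth between $\log\gamma-1$ and $\log\gamma$ bits to a self-directed learner. The girth plays a role like that of the chromatic number in the theorem of Erdős & Stone (1946).

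Section 3 contains the lower bound, which extends the argument of Ben-David and Eiron. The main work is the upper bound in Section 4. There we use an entropy argument to extract, from any hard class, a tree of hard subclasses with bounded branching. Ramsey's method turns this tree into a nested digraph of large minimum degree, and such a digraph has a short cycle.

Section 5 proves that the limit exists and derives the consequences for pools of $n$ points, for randomized learners and for dual classes. It also shows that every girth occurs. In Section 6 we turn to the efficient generic learners sought by Ben-David and Eiron, and give one that attains the optimal leading constant for every class.

## 2. Preliminaries

### 2.1. Basic definitions

Logarithms are to base 2, and $[b]=\{1,\dots,b\}$. Let $\mathcal X$ be finite and let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ be nonempty. A self-directed learner $\mathcal A$ repeatedly picks a new point, predicts its label and receives the true label, until no point remains. We write $M_{\rm sd}(\mathcal A,c)$ for its number of mistakes on the target $c$, and

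$$M_{\rm sd}(\mathcal C)=\min_{\mathcal A}\max_{c\in\mathcal C}M_{\rm sd}(\mathcal A,c).$$

Learners are deterministic unless we say otherwise.

For $V\subseteq\mathcal C$, let $V^{(x=a)}=\{c\in V:c(x)=a\}$. The point $x$ *splits* $V$ if both $V^{(x=0)}$ and $V^{(x=1)}$ are nonempty. We say that $x\equiv a$ on $V$ if $V^{(x=a)}=V$. Subclasses are always nonempty.

**Definition 1.** Let $\mathcal H$ be a nonempty class of Boolean functions on an arbitrary domain. A *task* of $\mathcal H$ consists of a finite pool $\mathcal X$ of points and a nonempty set $\mathcal C$ of restrictions to $\mathcal X$ of members of $\mathcal H$. Let

$$g_{\mathcal H}(N)=\max_{|\mathcal C|\le N}M_{\rm sd}(\mathcal C),\qquad f_{\mathcal H}(n)=\max_{|\mathcal X|\le n}M_{\rm sd}(\mathcal C),$$

where both maxima range over the tasks of $\mathcal H$.

Taking the worst pool follows Devulapalli & Hanneke (2024). It is needed for any characterization by contained patterns, because every finite class becomes learnable with one mistake once an indicator point is added for each concept.

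### 2.2. Nested digraphs and the girth of a class

A *digraph* on $[b]$ assigns a value $A(i,j)\in\{0,1\}$ to each ordered pair $i\ne j$, where $1$ denotes an arc from $i$ to $j$. Its *complement* is $1-A$. Its $j$th *column* consists of the values $A(i,j)$ with $i\neq j$. We call $A$ *mixed* if every column contains both a $0$ and a $1$.

**Definition 2.** The *power* $A^t$ is the digraph on the words $[b]^t$ given by $A^t(u,v)=A(u_k,v_k)$, where $k$ is the first position at which $u$ and $v$ differ. A *copy* of $A^t$ in a class consists of concepts $c_u$ and points $x_u$, for $u\in[b]^t$, such that

$$c_u(x_v)=A^t(u,v)\qquad\text{for all }u\ne v.$$

The values $c_u(x_u)$ are unrestricted. A class *contains* $A^t$ if it has such a copy.

A class that contains $A^t$ also contains all lower powers of $A$.

**Definition 3.** For $L\ge3$, let $Z_L$ be the directed cycle on $[L]$, so that $Z_L(i,j)=1$ if and only if $j\equiv i+1\pmod L$. Let $Z_2$ be the digraph on $[4]$ with the arcs $1\to2$, $2\to1$, $3\to4$ and $4\to3$. The *obstructions of length* $L$ are $Z_L$ and its complement.

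The *girth* $\gamma(\mathcal H)$ is the least $L\ge2$ such that $\mathcal H$ contains all powers of some obstruction of length $L$. If there is no such $L$, then $\gamma(\mathcal H)=\infty$.

Every obstruction is mixed. The matrix in the introduction is $Z_3$. A class that shatters $4^t$ points contains $Z_2^t$, so classes of infinite VC-dimension have girth 2.

We can now state the main result. Put

$$\beta(L)=\max\{2,\;L/2,\;L-74\}.$$

**Theorem 1.** *For every class $\mathcal H$, the limit $\lambda(\mathcal H)=\lim_{N\to\infty}g_{\mathcal H}(N)/\log N$ exists. Writing $\gamma=\gamma(\mathcal H)$, we have:*

1. *If $\gamma=2$, then $1/2\le\lambda(\mathcal H)\le1$.*
2. *If $3\le\gamma<\infty$, then $1/\log\gamma\le\lambda(\mathcal H)\le1/\log\beta(\gamma)$.*
3. *If $\gamma=\infty$, then $\lambda(\mathcal H)=0$.*

### 2.3. Priors and the excess

A *prior* on a finite class $\mathcal C$ is a probability distribution $\mu$ of full support. We write $\mu_V$ for $\mu$ conditioned on $V$. Given a prior and a number $\delta>0$, define for every subclass $V$

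$$F(V)=\min_{\mathcal A}\max_{c\in V}\big(M_{\rm sd}(\mathcal A,c)+\delta\log\mu(c)\big),\qquad \operatorname{exc}(V)=F(V)-\delta\log\mu(V).$$

The *excess* $\operatorname{exc}(V)$ is the least $K$ for which some learner makes at most $\delta\log(1/\mu_V(c))+K$ mistakes on every $c\in V$. It is unchanged if $\mu$ is conditioned on a class containing $V$. A single concept has excess $0$. If $\delta=1$, every excess is at most $0$, since each mistake of the weighted majority vote at least halves the weight of the consistent concepts.

**Observation 1.** Let $VCdim(\mathcal C)\le d$ and $V\subseteq\mathcal C$.

1. If $x$ splits $V$ and $a\in\{0,1\}$, then $F(V^{(x=1-a)})\ge F(V)$ or $F(V^{(x=a)})\ge F(V)-1$.
2. For every $Y\subseteq\mathcal X$ there is a subclass $U\subseteq V$, split by no point of $Y$, with $F(U)\ge F(V)-d\log(|Y|+1)$.

For part 1, consider the learner that predicts $1-a$ on $x$ and then plays optimally. For part 2, consider the learner that first labels $Y$ by Halving on the restrictions of $V$ to $Y$, and then plays optimally. By the lemma of Sauer (1972), there are at most $(|Y|+1)^d$ such restrictions.

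### 2.4. Known results

A distribution $\nu$ on concepts defines the *$\nu$-distance* $\nu\{c:c(x)\ne c(x')\}$ between points $x$ and $x'$. We write $D(\cdot\|\cdot)$ for relative entropy in bits.

**Fact 1** (Assouad, 1983; Haussler, 1995). Let $VCdim(\mathcal C)\le d$, let $d'=2^{d+1}$, and let $0<\varepsilon\le1$. For every distribution $\nu$ on $\mathcal C$, a set of points at pairwise $\nu$-distance at least $\varepsilon$ has at most $P(\varepsilon)=\lceil 3(d'+1)(6/\varepsilon)^{d'}\rceil$ elements.

**Fact 2** (Csiszár, 1975). Let $\mu$ be a prior, and let $\nu$ minimize $D(\cdot\|\mu)$ over a closed convex set of distributions. Then every $\nu'$ in that set satisfies

$$D(\nu'\|\mu)\ge D(\nu\|\mu)+D(\nu'\|\nu).$$

We also use Pinsker's inequality, in the weak form $|\nu'(E)-\nu(E)|\le\sqrt{D(\nu'\|\nu)}$ for every event $E$.

**Fact 3.** A digraph on $b$ vertices with minimum in-degree at least $r\ge1$ has a directed cycle of length at most $2b/(r+1)$ (Chvátal & Szemerédi, 1983), and one of length at most $\lceil b/r\rceil+73$ (Shen, 2002).

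Fact 3 is usually stated for out-degrees. Reversing all arcs gives the form above.

## 3. Nested digraphs force mistakes

For $A=Z_3$, the deterministic part of the next lemma is the argument of Ben-David & Eiron (1998).

**Lemma 1.** *Let $A$ be a mixed digraph on $[b]$, and let $\mathcal C$ be the task formed by the concepts and points of a copy of $A^t$. Then $M_{\rm sd}(\mathcal C)\ge t$. Moreover, if the target is $c_u$ for a uniformly random $u$, every randomized learner makes at least $t/(2b)$ mistakes in expectation.*

**Proof:** For a word $w$, let $\mathcal C_w=\{c_u:u\text{ extends }w\}$. If $v$ does not extend $w$, then $x_v$ is constant on $\mathcal C_w$. If $v$ extends $wj$, then $x_v\equiv A(i,j)$ on $\mathcal C_{wi}$ for each $i\ne j$, and in particular $x_v$ splits $\mathcal C_w$.

The adversary keeps a word $w$, initially empty, such that all its answers hold throughout $\mathcal C_w$. While $|w|<t$, some point splits $\mathcal C_w$, and so the learner eventually picks such a point $x_v$. Say $v$ extends $wj$. The adversary chooses $i\ne j$ for which $A(i,j)$ differs from the prediction, answers $A(i,j)$, and replaces $w$ by $wi$. This forces $t$ mistakes.

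For the second claim, let $w$ be the prefix of $u$ revealed so far. Whenever $|w|<t$ and the learner predicts on a point $x_v$ that splits $\mathcal C_w$, we reveal $u$ up to and including its first difference from $v$, or entirely if $u=v$. Given the past, $u$ is uniform among the extensions of $w$. So each such prediction is wrong with probability at least $1/b$, and it reveals at most $b/(b-1)\le2$ new letters in expectation. All $t$ letters are eventually revealed, so the expected number of these predictions is at least $t/2$. □

*Example 1 (Opposite quadrants).* Let $\mathcal H$ consist of the functions $(x,y)\mapsto \mathbf 1[x<p]\oplus\mathbf 1[y<q]$ on the plane. The orders $1,2,3,4$ and $2,1,4,3$ disagree exactly on the arcs of $Z_2$, so their lexicographic extensions to $[4]^t$ disagree exactly on the arcs of $Z_2^t$. Use the two ranks of $u$ both as the coordinates of $x_u$ and as the parameters of $c_u$. This is a copy of $Z_2^t$, so $\gamma(\mathcal H)=2$.

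## 4. Classes without short nested cycles

This section proves the following bound. It applies to an individual finite class, learned on its whole domain.

**Theorem 2.** *For all $L\ge3$, $t\ge1$ and $\delta>1/\log\beta(L)$ there is a constant $K^*$ with the following property. Let $\mathcal C$ be a class on a finite domain that contains the $t$th power of no obstruction of length less than $L$. Then for every prior $\mu$, some learner makes at most*

$$\delta\log\frac1{\mu(c)}+K^*$$

*mistakes on every target $c\in\mathcal C$. In particular, $M_{\rm sd}(\mathcal C)\le\delta\log|\mathcal C|+K^*$.*

### 4.1. Tight subclasses

Fix a prior $\mu$ on $\mathcal C$ and a number $\delta>0$. Call $\mathcal C$ *critical* if no subclass has larger excess than $\mathcal C$. Any class can be made critical, without lowering its excess, by passing to a subclass of maximal excess and conditioning the prior.

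We measure subclasses against a second, smaller slope $\alpha\in(0,\delta)$. Put $\theta=2^{-1/\alpha}$ and $\sigma=1/(\delta-\alpha)$, and define the *deficit*

$$\Delta(U)=F(\mathcal C)-F(U)-\alpha\log\frac1{\mu(U)}.$$

A subclass $W$ is *tight* if none of its subclasses has smaller deficit. Every subclass $U$ contains a tight $W$ with $\Delta(W)\le\Delta(U)$. Let $\mathcal T_k$ be the family of tight subclasses of deficit at most $k$.

**Lemma 2.** *Let $\mathcal C$ be critical, with $VCdim(\mathcal C)\le d$.*

1. *Every subclass $U$ satisfies $\log(1/\mu(U))\le\sigma\Delta(U)$ and $\operatorname{exc}(U)\ge\operatorname{exc}(\mathcal C)-\Delta(U)$.*
2. *If $W$ is tight and $x$ splits $W$, then for both values of $a$,*
$$\mu_W(W^{(x=a)})\ge\theta\qquad\text{and}\qquad\Delta(W^{(x=a)})\le\Delta(W)+1.$$
3. *For every $k\ge0$ there is a set $R_k$ of at most $P(\theta2^{-\sigma k})$ points with the following property. Every point $x$ has a representative $x'\in R_k$ such that, for all $W\in\mathcal T_k$ and both $a$, we have $x\equiv a$ on $W$ if and only if $x'\equiv a$ on $W$.*

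**Proof:** Part 1 follows from

$$0\le\operatorname{exc}(\mathcal C)-\operatorname{exc}(U)=\Delta(U)-(\delta-\alpha)\log\frac1{\mu(U)}.$$

For part 2, the subclass $W^{(x=1-a)}$ has smaller weight than $W$ and no smaller deficit, so $F(W^{(x=1-a)})<F(W)$. By Observation 1, $F(W^{(x=a)})\ge F(W)-1$. Therefore

$$0\le\Delta(W^{(x=a)})-\Delta(W)\le1-\alpha\log\frac1{\mu_W(W^{(x=a)})},$$

which gives both assertions.

For part 3, let $R_k$ be a maximal set of points at pairwise $\mu$-distance at least $\theta2^{-\sigma k}$. Every $x$ is at distance less than $\theta2^{-\sigma k}$ from some $x'\in R_k$. Suppose that one of these two points is identically $a$ on some $W\in\mathcal T_k$ and the other is not. By parts 2 and 1, they disagree on a set of weight at least $\theta\mu(W)\ge\theta2^{-\sigma k}$, a contradiction. □

### 4.2. The branching lemma

The next lemma is the heart of the proof. It finds boundedly many subclasses, each almost as hard as the whole class, that behave like the block rows of the matrix in the introduction.

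**Lemma 3.** *Let $d\ge1$, $\delta>0$ and $0<\eta<2^{-1/\delta}$. There are integers $b\ge2$ and $K\ge 1$ such that every finite class $\mathcal C$ with $VCdim(\mathcal C)\le d$, under every prior, has subclasses $W_1,\dots,W_b$, not necessarily distinct, with these properties:*

1. *$\operatorname{exc}(W_i)\ge\operatorname{exc}(\mathcal C)-K$ for every $i$.*
2. *If $x$ splits some $W_j$, then for each $a\in\{0,1\}$ there are at least $\eta b$ indices $i$ with $x\equiv a$ on $W_i$.*

**Proof:** We may assume that $\mathcal C$ is critical.

*The constants.* Choose $\varepsilon>0$ with $\eta+2\varepsilon<2^{-1/\delta}$, and put $\ell=\log(1/(\eta+2\varepsilon))$. Since $\ell>1/\delta$, we can choose $\alpha\in(0,\delta)$ so small that $\sigma<\ell$. Put $Q=P(\varepsilon\theta/2)$ and $\kappa=(\varepsilon\theta/2)^2$. The numbers $j\ge0$ that satisfy

$$\Big(1-\frac\sigma\ell\Big)j\le d\log\Big((Q+1)\Big(\frac{\sigma j}\kappa+1\Big)\Big)\tag{1}$$

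are bounded above by some integer $K_0$. Let $K=K_0+d$. All these constants depend only on $d$, $\delta$ and $\eta$.

*The process.* A *state* consists of a subclass $U$, a set $Y$ of points and a counter $m$, such that $F(U)\ge F(\mathcal C)-m$. We start from $(\mathcal C,\emptyset,0)$. To each state we attach

$$j=m+d\log(|Y|+1),\qquad \mathcal W=\{W\in\mathcal T_K: W\subseteq U\text{ and no point of }Y\text{ splits }W\}.$$

Suppose that $j\le K$. By Observation 1, $U$ has a subclass of deficit at most $j$ that no point of $Y$ splits. Hence $\mathcal W$ has a member $W$ of deficit at most $j$. By Lemma 2, $D(\mu_W\|\mu)=\log(1/\mu(W))\le\sigma j$.

Among all probability distributions $\pi$ on $\mathcal W$, choose one for which the mixture

$$\nu=\sum_{W}\pi(W)\,\mu_W$$

minimizes $D(\nu\|\mu)$. Call the minimum $\Psi$. We have just seen that

$$0\le\Psi\le\sigma j.\tag{2}$$

The process now applies the first of the following rules that is applicable.

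(a) Suppose that $0<\nu(U^{(x=a)})<\eta+2\varepsilon$ for some $x$ and $a$. Then $x$ splits $U$. If $F(U^{(x=1-a)})\ge F(U)$, replace $U$ by $U^{(x=1-a)}$. Otherwise replace $U$ by $U^{(x=a)}$ and increase $m$ by one. By Observation 1, the result is again a state.

(b) Suppose that $\pi\{W:x\text{ splits }W\}>\varepsilon$ for some $x$. Add $x$ to $Y$.

(c) Stop.

*The growth of $\Psi$.* Consider a run in which $j\le K$ has held at every state so far. The families $\mathcal W$ only shrink. So if a state with mixture $\nu$ and value $\Psi$ is followed at any later time by one with $\nu'$ and $\Psi'$, Fact 2 gives

$$\Psi'-\Psi\ge D(\nu'\|\nu).\tag{3}$$

When $m$ increases, the new mixture is supported on a set of $\nu$-measure less than $2^{-\ell}$, so $\Psi$ rises by at least $\ell$. Thus

$$\Psi\ge\ell m.\tag{4}$$

Next, consider $Q+1$ successive applications of rule (b), possibly with applications of rule (a) between them. Let $x_0,\dots,x_Q$ be the points added, and let $\nu_q$ be the mixture at the moment when $x_q$ is chosen. Let $p<q$. At that moment $x_p$ is constant on every member of $\mathcal W$, while $x_q$ splits members of total $\pi$-measure more than $\varepsilon$. By part 2 of Lemma 2, the $\nu_q$-distance between $x_p$ and $x_q$ is at least $\varepsilon\theta$.

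Suppose that $\Psi$ rose by less than $\kappa$ between the choice of $x_0$ and that of $x_Q$. By (3) and Pinsker's inequality, each $\nu_q$ would differ from $\nu_0$ by at most $\varepsilon\theta/2$ on every event. Then $x_0,\dots,x_Q$ would be at pairwise $\nu_0$-distance at least $\varepsilon\theta/2$, contradicting Fact 1. Dividing the applications of rule (b) into groups of $Q+1$, we obtain

$$\Psi\ge\kappa\Big\lfloor\frac{|Y|}{Q+1}\Big\rfloor.\tag{5}$$

*Termination.* By (2) and (4), $m\le\sigma j/\ell$. By (2) and (5), $|Y|+1\le(Q+1)(\sigma j/\kappa+1)$. Substituting into the definition of $j$ gives (1), so in fact $j\le K_0$. One step increases $j$ by at most $d$, so the next state again has $j\le K$. By induction, the process is always well defined. Each step shrinks $U$ or adds a new point to $Y$, so the process stops.

*The subclasses.* Consider the final $\pi$ and $\nu$, and let $x$ split some member of the support of $\pi$. Both labels of $x$ have positive $\nu$-measure. As rule (a) does not apply, both have measure at least $\eta+2\varepsilon$. As rule (b) does not apply,

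$$\pi\{W:x\equiv a\text{ on }W\}\ge\eta+\varepsilon\qquad(a=0,1).\tag{6}$$

By part 3 of Lemma 2, at most $2P(\theta2^{-\sigma K})$ distinct events occur in (6). Choose $b\ge2$ with $2P(\theta2^{-\sigma K})\exp(-2\varepsilon^2b)<1$, and draw $W_1,\dots,W_b$ independently from $\pi$. By Hoeffding's inequality, with positive probability each of these events contains at least $\eta b$ of the draws. This is property 2. Property 1 follows from part 1 of Lemma 2, because every $W_i$ lies in $\mathcal T_K$. □

### 4.3. Homogeneous subtrees

View the words over $[b]$ of length at most $T$ as a tree with leaves $[b]^T$. A *subtree of height $0$* is a leaf. A *subtree of height $h+1$* consists of a node $w$ together with, for each $i\in[b]$, a subtree of height $h$ below $wi$. The nodes $w$ used in this recursion are its *branching nodes*. The leaves of a subtree of height $h$ are naturally indexed by $[b]^h$, and a subtree of a subtree is a subtree.

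The following lemma belongs to the standard Ramsey theory of trees (compare Deuber, 1975). We include a proof of the form we need.

**Lemma 4.** *Let $b\ge2$.*

1. *If the leaves of a tree of height at least $kh$ are colored with $k$ colors, then some subtree of height $h$ has all its leaves of one color. The same holds for colorings of inner nodes, with branching nodes in place of leaves.*
2. *For every $t$ there is a $T$ with the following property. For every array $B:[b]^T\times[b]^T\to\{0,1\}$ there are a digraph $A$ on $[b]$ and a subtree of height $t$, with leaves $\varphi(u)$ for $u\in[b]^t$, such that $B(\varphi(u),\varphi(v))=A^t(u,v)$ whenever $u\ne v$.*

**Proof:** Let $h_a(w)$ be the greatest height of a subtree of color $a$ below $w$.

For leaf colorings, put $h_a(w)=-1$ if there is no such subtree. We claim that $\sum_a(h_a(w)+1)$ exceeds the height of $w$. This holds at leaves. The vector $(h_a(w))_a$ dominates the vector of each child of $w$. If the children's vectors are not all equal, it strictly dominates one of them. If they are all equal, each nonnegative coordinate increases at $w$. The claim follows by induction.

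For colorings of inner nodes, let $w$ have color $a$, and compare $w$ with a child that minimizes $h_a$. This coordinate increases and no other decreases. So $\sum_ah_a(w)$ is at least the height of $w$. Part 1 follows in both cases.

For part 2, call a subtree *uniform* if, for each branching node $w$ and all $i\ne j$, the array is constant on the pairs of its leaves that lie below $wi$ and $wj$ respectively. We show by induction on $h$ that every sufficiently tall tree has a uniform subtree of height $h$.

First, any two sufficiently tall subtrees $S$ and $S'$ can be shrunk to a prescribed height $h'$ so that $B$ is constant on the product of their leaf sets. To do this, cut $S$ down to height $2h'$. Color each leaf $v$ of $S'$ by the vector $(B(u,v))_u$, where $u$ ranges over the leaves of $S$, and pass to a monochromatic subtree of $S'$. The value $B(u,v)$ now depends only on $u$. Color the leaves of $S$ by this value and apply part 1 again.

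Apply this operation to each of the $b(b-1)$ ordered pairs of subtrees below the children of the root. Later shrinking preserves the constancy already obtained. Applying the induction hypothesis inside each of the $b$ resulting subtrees completes the induction.

Finally, each branching node of a uniform subtree defines a digraph on $[b]$. Take a uniform subtree of height $2^{b^2}t$, color its branching nodes by their digraphs, and apply part 1. □

### 4.4. The upper bound

**Proof of Theorem 2:** Since $\mathcal C$ does not contain $Z_2^t$, its VC-dimension is at most $d=4^t$. The assumption on $\delta$ lets us choose $\eta$ with

$$1/\beta(L)<\eta<2^{-1/\delta}.$$

Take $b$ and $K$ from Lemma 3. Take $T$ from part 2 of Lemma 4, applied with height $2t$. We show that $\operatorname{exc}(\mathcal C)\le KT$, so that $K^*=KT$ works.

Suppose otherwise. Starting from $W_\emptyset=\mathcal C$, apply Lemma 3 to each class $W_w$, with the conditioned prior, to obtain $W_{w1},\dots,W_{wb}$. Continue to depth $T$. Every leaf class $W_u$ has positive excess, so it has at least two concepts. Choose a concept $c_u\in W_u$ and a point $x_u$ that splits $W_u$. Applied to $B(u,v)=c_u(x_v)$, Lemma 4 yields a subtree that exhibits a copy of $A^{2t}$ in $\mathcal C$, for some digraph $A$ on $[b]$.

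Let $w$ be the top branching node of this subtree. Given $j$, let $v$ be one of its leaves below $wj$. The point $x_v$ splits $W_v$ and therefore splits $W_{wj}$. For each $a$, it follows that $x_v\equiv a$ on $W_{wi}$ for at least $\eta b$ indices $i$. These indices differ from $j$ and satisfy $A(i,j)=a$.

So every column of $A$ has at least $r=\lceil\eta b\rceil$ zeros and at least $r$ ones. This gives

$$2<b/r<\beta(L).\tag{7}$$

Suppose first that $A$ has distinct vertices $p,q$ with no arc between them, and also distinct vertices $p',q'$ with arcs in both directions. Then the words $pp',pq',qp',qq'$ induce $Z_2$ in $A^2$. Since $A^{2t}=(A^2)^t$, the class $\mathcal C$ contains $Z_2^t$, a contradiction.

Otherwise, either $A$ or its complement has no two-cycle. Call this digraph $A'$. Its minimum in-degree is at least $r$. By (7), either $b/r<L/2$ or $b/r<L-74$. In both cases Fact 3 shows that a shortest directed cycle of $A'$ has a length $L'$ with $3\le L'<L$. This cycle is induced, since any further arc among its vertices would close a shorter cycle. Hence $\mathcal C$ contains the $t$th power of $Z_{L'}$ or of its complement, again a contradiction. □

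## 5. Self-directed complexity and the girth

### 5.1. Existence of the limit

Call $\delta>0$ *achievable* for $\mathcal H$ if the excess at slope $\delta$ is bounded above over all tasks of $\mathcal H$ and all priors. The value $1$ is always achievable, and so is every number larger than an achievable one.

**Lemma 5.** *The ratio $g_{\mathcal H}(N)/\log N$ converges to the infimum of the achievable values.*

**Proof:** Let $\lambda$ be this infimum. Uniform priors show that the upper limit is at most $\lambda$. If $\lambda=0$, we are done. If the VC-dimension is infinite, then $g_{\mathcal H}(N)\ge\lfloor\log N\rfloor$, and we are done because $\lambda\le1$.

Otherwise, fix $0<\alpha<\delta<\lambda$. For every integer $k\ge1$ there is a critical task $\mathcal C$, with a prior $\mu$, whose excess exceeds $k$. We shall find a small subclass of it that forces $k$ mistakes.

We build a tree of depth $k$ whose nodes at depth $i$ belong to $\mathcal T_i$. The root is $\mathcal C$, which is tight by part 1 of Lemma 2. Let $W$ be a node at depth $i<k$. For each $x\in R_k$ that splits $W$ and each $a$, give $W$ a child in $\mathcal T_{i+1}$ that is contained in $W^{(x=a)}$. Such a child exists by part 2 of Lemma 2.

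Every node has positive excess, so some point splits it. By part 3 of Lemma 2, every point that splits a node at depth less than $k$ is identically $0$ on one of its children and identically $1$ on another.

The tree has at most $(2|R_k|)^k=2^{O(k^2)}$ leaves, each of weight at least $2^{-\sigma k}$. By a union bound, some sample $\mathcal C'$ of $O(k^22^{\sigma k})$ concepts drawn from $\mu$ meets every leaf. The implied constants do not depend on $k$.

An adversary now walks down the tree. It answers a point that does not split the current node by its constant value. When the learner picks a splitting point, the adversary contradicts the prediction and moves to a child on which its answer holds. After $k$ mistakes it reaches a leaf, and takes as target a member of $\mathcal C'$ in that leaf.

Thus $M_{\rm sd}(\mathcal C')\ge k$, while $\log|\mathcal C'|\le\sigma k+O(\log(k+1))$. Since this holds for every $k$, the lower limit of $g_{\mathcal H}(N)/\log N$ is at least $1/\sigma=\delta-\alpha$. Let $\delta\to\lambda$ and $\alpha\to0$. □

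**Proof of Theorem 1:** By Lemma 5, the limit exists and is at most $1$.

If $\gamma$ is finite, Lemma 1 gives $g_{\mathcal H}(b^t)\ge t$ for all $t$, where $b=4$ if $\gamma=2$ and $b=\gamma$ otherwise. This proves the lower bounds.

Let $L$ be an integer with $3\le L\le\gamma$. There are finitely many obstructions of length less than $L$, and $\mathcal H$ omits some power of each. So for some $t$ it omits all their $t$th powers, and so do its tasks. By Theorem 2, every $\delta>1/\log\beta(L)$ is achievable. Take $L=\gamma$ if $\gamma$ is finite, and let $L\to\infty$ otherwise. □

### 5.2. Pools, randomization and duality

**Corollary 3.** *Every class $\mathcal H$ falls under exactly one of the following cases.*

1. *$VCdim(\mathcal H)=\infty$, and $f_{\mathcal H}(n)=\Theta(n)$.*
2. *$VCdim(\mathcal H)<\infty$ and $\gamma(\mathcal H)<\infty$, and $f_{\mathcal H}(n)=\Theta(\log n)$.*
3. *$\gamma(\mathcal H)=\infty$, and $f_{\mathcal H}(n)=o(\log n)$.*

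*The same statement holds for the expected number of mistakes of an optimal randomized learner, when the target is fixed in advance.*

**Proof:** On a shattered pool of $n$ points with random labels, every learner makes $n/2$ mistakes in expectation. Infinite girth implies finite VC-dimension, so the cases are disjoint. If the VC-dimension is $d$, then $f_{\mathcal H}(n)\le g_{\mathcal H}((n+1)^d)$, and Theorem 1 gives the upper bounds in cases 2 and 3. Lemma 1 gives the lower bound in case 2 for both kinds of learner. □

The *dual* class $\mathcal H^*$ is obtained by exchanging the roles of points and concepts. The learning protocol treats points and concepts quite differently, but the obstructions are symmetric in them.

**Corollary 4.** *For every class on a nonempty domain, $\gamma(\mathcal H^*)=\gamma(\mathcal H)$. Hence either $\lambda(\mathcal H)=\lambda(\mathcal H^*)=0$, or both are positive and $|1/\lambda(\mathcal H)-1/\lambda(\mathcal H^*)|\le1$.*

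**Proof:** Transposing a copy of $A^t$ gives a copy of the $t$th power of $A$ with its arcs reversed. Every obstruction is isomorphic to its reversal. For finite girth, Theorem 1 confines $1/\lambda$ to an interval of length at most $1$. □

To obtain a sublogarithmic mistake bound, it now suffices to exhibit one matrix that the class omits and that occurs in a power of every obstruction.

*Example 2.* In the square of every obstruction there are distinct vertices $p,z,q$ with arcs $p\to z$ and $z\to q$ and no arc $p\to q$. For $Z_L$ with $L\geq 3$, the vertices $1,2,3$ already serve, and for its complement so do $1,3,2$. In $Z_2^2$ take the words $11,21,13$, and in the complement of $Z_2$ take the vertices $1,3,2$.

The rows $z^{i-1}pz^{k-i}$ and the columns $z^{j-1}qz^{k-j}$, for $i,j\in[k]$, then form the complement of the $k\times k$ identity matrix. So a class that omits this matrix for some $k$ has infinite girth. This includes every intersection-closed class of finite VC-dimension, because intersections of these rows shatter $k-1$ points.

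### 5.3. Every girth occurs

For a digraph $A$ on $[b]$, let $\mathcal H_A$ be the following class. Its points and its concepts are both indexed by the infinite words over $[b]$. The concept $u$ labels the point $v$ by the value of $A$ at their first difference, and by $0$ if $u=v$. This class contains all powers of $A$.

**Lemma 6.** *If $\mathcal H_A$ contains all powers of a mixed digraph $B$, then $B$ is an induced subdigraph of a power of $A$.*

**Proof:** Let $B$ have $p$ vertices. A copy of $B^t$ consists of finitely many row words and column words. We truncate them to a common length $h$ that keeps distinct words distinct. Call a word *shared* if it is a prefix both of a row word and of a column word of the copy. Call two words *incomparable* if neither is a prefix of the other.

We claim that for large $t$, every copy of $B^t$ has $p$ pairwise incomparable shared words. Suppose that a copy does not. Then all its shared words are prefixes of some words $z_1,\dots,z_q$ of length $h$, with $q<p$.

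For a word $y$, let $e(y)$ be the length of its longest common prefix with any $z_k$, and let $I(y)$ be the set of indices $k$ attaining this length. Color $y$ by $I(y)$ together with the letters of $y,z_1,\dots,z_q$ at position $e(y)+1$, using blanks if $e(y)=h$. The number of colors is bounded in terms of $p$ and $b$. Color each index of the copy by the colors of its row word and its column word. If $t$ is large, part 1 of Lemma 4 gives a copy of $B^2$ whose rows all have one color and whose columns all have one color. Let $I$ and $I'$ be the corresponding index sets, and consider a row $y$ and a column $y'$ of this copy.

- Suppose $I\cap I'=\emptyset$. Then the prefixes of $y$ and $y'$ of lengths $e(y)$ and $e(y')$ are incomparable. The entry is the value of $A$ at the first difference of $z_k$ and $z_{k'}$, for any fixed $k\in I$ and $k'\in I'$. So all entries are equal.
- Suppose $k\in I\cap I'$. If $e(y)\neq e(y')$, the two words first differ where one of them leaves $z_k$, and the color of that word determines the entry. If $e(y)=e(y')<h$, their next letters differ, since otherwise they would have a shared prefix lying on none of $z_1,\dots,z_q$. The two colors then determine the entry. If $e(y)=e(y')=h$, the entry is $0$.

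In both cases the entry depends only on the sign of $e(y)-e(y')$. Such a task can be learned with one mistake. Pick the columns in increasing order of $e(y')$, and predict the value that belongs to $e(y)>e(y')$. A mistake at $y'$ reveals that $e(y)\le e(y')$, and together with the label just received this determines all remaining labels. But a copy of $B^2$ forces two mistakes, by Lemma 1. This proves the claim.

Now take a copy of $B^{t+1}$. Each of its $p$ diagonal blocks is a copy of $B^t$, and so has its own list of $p$ pairwise incomparable shared words. Repeatedly select a longest word from the remaining lists, discard its list, and delete its prefixes from the other lists. Each selection removes at most one word from each other list. We therefore obtain pairwise incomparable words $w_1,\dots,w_p$, where $w_i$ is shared in block $i$.

For $i\ne j$, a row of block $i$ extends $w_i$ and a column of block $j$ extends $w_j$. So $B(i,j)$ is the value of $A$ at the first difference of $w_i$ and $w_j$. Extending these words to length $h$ embeds $B$ in $A^h$. □

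**Theorem 5.** *For every $L\ge2$, the class $\mathcal H_{Z_L}$ has finite VC-dimension and girth $L$. In particular, no finite subset of the obstructions suffices in Corollary 3.*

**Proof:** Let $L\ge3$, and consider a directed cycle in a power of $Z_L$. At the first position where its words do not all agree, their letters travel around $Z_L$. So the cycle has length at least $L$. Every obstruction of length $L'<L$ has a directed cycle of length $L'$, so by Lemma 6 the girth is $L$. Girth larger than $2$ implies finite VC-dimension.

All powers of $Z_2$ are symmetric. By Lemma 6, $\mathcal H_{Z_2}$ omits a power of $Z_3$, so its VC-dimension is finite too. □

## 6. A generic algorithm with the optimal leading constant

Following Ben-David & Eiron (1998), a *generic* learner receives the class $\mathcal C$ as a binary matrix, and it is *efficient* if it runs in time polynomial in the size of this matrix. They conjectured that no efficient generic learner is exactly optimal on every input. We show that the optimal worst-case leading constant can nevertheless be attained efficiently. The algorithm is told nothing about the class $\mathcal H$ from which its task comes.

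**Algorithm 1.** Let $N=|\mathcal C|$ and $s=\max\{2,\lceil\sqrt{\log N}\rceil\}$. Repeat the following *phase* until all points are labeled. Here $V$ denotes the set of concepts that are consistent at the start of the phase.

1. Start from the partition $\{V\}$. While some point splits some part into two pieces, each of at least $|V|/s$ concepts, replace that part by the two pieces. Let $Y$ be the set of points used.
2. For each restriction $\tau$ of a member of $V$ to $Y$, let $p(\tau)$ be the fraction of $V$ with this restriction, and put
$$G(\tau)=\max\{\log s,\ \log(1/p(\tau))\}.$$
Find a learner $\mathcal B$ on the pool $Y$ that minimizes $\max_\tau\,(M_{\rm sd}(\mathcal B,\tau)+1)/G(\tau)$, and run it.
3. Predict the remaining points by the majority vote of the currently consistent concepts. End the phase at the first mistake.

**Theorem 6.** *Algorithm 1 runs in time polynomial in $|\mathcal C|$ and $|\mathcal X|$. For every class $\mathcal H$, it makes at most $(\lambda(\mathcal H)+o(1))\log N$ mistakes on every task of $\mathcal H$ with $N$ concepts. The $o(1)$ term depends only on $\mathcal H$ and $N$.*

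**Proof:** The partition in step 1 has at most $s$ parts, so $|Y|<s$. The learner $\mathcal B$ can be found by dynamic programming. A state records a partial labeling of $Y$ and the number of mistakes made so far, so there are at most $s3^s$ states. Comparing two values of the objective amounts to comparing powers of rational numbers with exponents at most $s$. Each phase therefore takes polynomial time, and each phase labels at least one point.

Fix $\delta>\lambda(\mathcal H)$. By Lemma 5, $\delta$ is achievable, say with all excesses at most $K\ge0$. The restrictions of $V$ to $Y$ form a task of $\mathcal H$, and $p$ is a prior on it. So some learner makes at most $\delta\log(1/p(\tau))+K$ mistakes on each $\tau$. By the optimality of $\mathcal B$,

$$M_{\rm sd}(\mathcal B,\tau)+1\le\Big(\delta+\frac{K+1}{\log s}\Big)G(\tau)\qquad\text{for every }\tau.\tag{8}$$

Consider a phase that ends with a mistake in step 3, and let $\tau$ be the restriction of the target to $Y$. The left side of (8) is the number of mistakes in this phase. After step 2, exactly $p(\tau)|V|$ concepts are consistent, and they lie in one part of the partition. Within that part, every point has a label that is given by fewer than $|V|/s$ concepts. A mistake of the majority vote therefore leaves fewer than $|V|/s$ concepts. So $\log|V|$ drops by at least $G(\tau)$ during the phase.

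These drops sum to at most $\log N$. Only the last phase can end without a mistake in step 3, and in that case it has fewer than $s$ mistakes. The total is at most

$$\Big(\delta+\frac{K+1}{\log s}\Big)\log N+s=(\delta+o(1))\log N.$$

Since $\delta>\lambda(\mathcal H)$ was arbitrary, the theorem follows. □

## 7. Conclusions and open problems

The construction of Ben-David and Eiron, extended to cycles of every length, accounts for all logarithmic growth in self-directed learning on worst-case pools. The length of the shortest nested cycle determines the information gained per mistake to within one bit, and an efficient generic learner attains the exact leading constant.

Our results are asymptotic. The additive constant in Theorem 2 comes from repeated Ramsey arguments and is very large. Theorem 6 does not give optimality on each individual task, so it does not bear on the conjecture recalled in Section 6. Theorem 1 also leaves a small interval for $\lambda$.

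**Open Problem 1.** *Which values does $\lambda$ take among the classes of a given girth? Is $\lambda(\mathcal H)=1/\log\gamma(\mathcal H)$ whenever the girth is finite and sufficiently large?*

Finally, the girth does not separate bounded cost from slowly growing cost. By Example 2, intersection-closed classes of bounded VC-dimension have sublogarithmic cost, and by Kuhlmann (1999) this cost can be unbounded.

**Open Problem 2.** *Is there an explicit family of patterns whose absence characterizes the classes with bounded $f_{\mathcal H}$?*
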